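# A projected Levenberg–Marquardt method with quadratic convergence under the constrained error bound for smooth and hyperbolic convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of nonlinear equations, with a locally Lipschitz Jacobian and possibly nonisolated solutions, whose unknown is restricted to a closed convex set. If an error bound holds only at feasible points, the projected Levenberg–Marquardt method may converge merely linearly. We add to its least-squares model a term built from a barrier of the feasible set, assuming that a strictly feasible point is known. Every iteration solves one linear system and, when the iterates approach a solution satisfying this error bound, all but finitely many iterations use one projection. The asymptotic rate is then Q-quadratic for sets described by finitely many $C^2$ convex inequalities and second-order, semidefinite or hyperbolicity cone constraints. With a different damping parameter, it is Q-superlinear for every set with a self-concordant barrier definable in an o-minimal structure. No rank, nondegeneracy or complementarity condition is needed.

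*Keywords:* Constrained equations; Levenberg–Marquardt method; Constrained error bound; Self-concordant barriers; Quadratic convergence

## 1. Introduction

The subject of this paper is the constrained equation

$$F(x)=0,\qquad x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^n$ is a closed convex set with nonempty interior, and $F$ is a continuously differentiable map from an open set containing $X$ into $\mathbb R^m$. The solution set is denoted by $X^*$. Its points need not be isolated. Near a solution $x^*$ we assume the *constrained error bound*

$$\operatorname{dist}(x,X^*)\le\kappa\|F(x)\|\qquad\forall x\in B_\delta(x^*)\cap X. \tag{2}$$

Building on [21], Kanzow, Yamashita and Fukushima [14] proposed two methods for (1). Their constrained Levenberg–Marquardt method converges quadratically under (2), but each step minimizes a quadratic function over $X$. Their projected method needs only one linear system and one projection per step. Its quadratic convergence [14, Theorems 3.6 and 3.11], however, requires the error bound on the whole ball $B_\delta(x^*)$. As noted in [4], this forces every zero of $F$ near $x^*$ to be feasible, so that the constraint is locally redundant.

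Later work has retained this trade-off. The methods in [2,10,17] converge quadratically under (2) and keep the constraint in their subproblems. For projected methods, Behling et al. [3,4] weakened the error bound and obtained R-linear convergence, while the superlinear result in [12] again uses the bound on the whole ball. The bundle method of Charisopoulos and Davis [8] is superlinear, but it uses up to $n$ nested linear systems and oracle calls per step and assumes semismoothness uniformly along the solution set. Newton methods on active manifolds or strata [1,15] rely on transversality or second-order conditions.

We show that the cost of the projected method and the error bound of the constrained method are compatible with a quadratic rate for a large class of sets. Suppose that (2) holds, that $F'$ is Lipschitz near $x^*$, and that a strictly feasible point is available. Our method solves one linear system per iteration and, when started near $x^*$, eventually needs one projection per iteration. With a damping parameter suited to the barrier of $X$, its asymptotic rate is as follows (Theorem 3.6):

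- Q-quadratic, if $X$ is described by finitely many $C^2$ convex inequalities and affine constraints in hyperbolicity cones, such as second-order and semidefinite cones;
- of Q-order greater than one, if $X$ has a self-concordant barrier with semialgebraic gradient;
- Q-superlinear, if $X$ has a self-concordant barrier definable in an o-minimal structure, as exponential and power cones do.

We know of no earlier superlinear result for these classes of sets under (2) alone at this cost per iteration. In contrast to [14], we do not treat arbitrary convex sets, and the iteration at which the fast rate begins may depend on the starting point.

Two ingredients come from earlier work. Nesterov and Tunçel [19] used the approximate homogeneity of a barrier to predict the unique sharp solution of a linear conic program. Their Assumption 2, imposed along the central path, is the model for Definition 2.2(b) below. The combination of a growing step bound with a linearly convergent fallback appears in [8]. Our analysis compares each step with the limit of the generated sequence instead of the nearest solution. For this reason, no regularity of $X$ that is uniform along $X^*$ is needed.

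Section 2 presents the method and proves its convergence under an abstract condition on the barrier. Section 3 verifies that condition for the classes above. An example is worked out in Section 4, and Section 5 contains closing comments.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B_\delta(x)$ is the closed ball with centre $x$ and radius $\delta$, and $P_X$ is the projection onto $X$. We put $f(x):=\|F(x)\|^2$.

## 2. Barrier-augmented Levenberg–Marquardt method

Section 2.1 states the algorithm and the hypotheses. Section 2.2 shows that the distance to $X^*$ decreases at least R-linearly and that the iterates have a limit. The fast rate is derived in Section 2.3, and global convergence in Section 2.4.

### 2.1. Algorithm and assumptions

Fix a point $a\in\operatorname{int}X$ and a convex $C^2$ function $\varphi:\operatorname{int}X\to\mathbb R$, called the barrier. Define

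$$E(z,x):=\nabla\varphi(z)+\nabla^2\varphi(z)(z-x). \tag{3}$$

If $X$ is a cone with apex $\bar x$ and $\varphi$ is logarithmically homogeneous about $\bar x$, then $E(z,\bar x)=0$ for all $z$. Since a convex set resembles a cone near each of its points, we append the linear equation $E(z,x)=0$ to the linearization of $F$.

Given $x^k\in X$ and a scale $t_k\in(0,1]$, let $H_k:=F'(x^k)$ and

$$z^k:=x^k+t_k(a-x^k),\qquad W_k:=t_k^2\nabla^2\varphi(z^k),\qquad g^k:=W_k(x^k-z^k)-t_k^2\nabla\varphi(z^k). \tag{4}$$

For $\mu_k>0$, the direction $d^k$ is the unconstrained minimizer of

$$\theta^k(d):=\|F(x^k)+H_kd\|^2+\|g^k+W_kd\|^2+\mu_k\|d\|^2.$$

It therefore solves the positive definite system

$$(H_k^TH_k+W_k^2+\mu_kI)\,d=-H_k^TF(x^k)-W_kg^k. \tag{5}$$

The damping is determined by a *modulus*. By this we mean a nondecreasing function $\sigma:(0,1]\to(0,1]$ such that $\sigma(1)=1$, $\sigma(t)\to0$ as $t\downarrow0$, and $\sigma(t)/t$ is nonincreasing. Every modulus satisfies

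$$t\le\sigma(t),\qquad \sigma(s)\le\max\{1,s/t\}\,\sigma(t). \tag{6}$$

Examples are $t^\alpha$ with $\alpha\in(0,1]$ and $\sigma_{\log}(t):=1/(1+\log(1/t))$. The choice $\sigma(t)=t$ leads to damping proportional to $\|F(x^k)\|$, as in [11].

**Algorithm 2.1** (Barrier-Augmented Levenberg–Marquardt Method).

(S.0) Choose $x^0\in X$, $\beta,\gamma,\eta\in(0,1)$ and a modulus $\sigma$. Put $R_0:=1$ and $k:=0$.

(S.1) Put $\rho_k:=\|F(x^k)\|$. Terminate if $\rho_k=0$.

(S.2) Put $t_k:=\min\{1,R_k\rho_k\}$ and $\mu_k:=\sigma(t_k)$. Obtain $d^k$ from (4) and (5), and let $y^k:=P_X(x^k+d^k)$.

(S.3) If $\|d^k\|>t_k$ and $(R_k+1)^2\rho_k\le1$, put $R_{k+1}:=R_k+1$. Otherwise put $R_{k+1}:=R_k$.

(S.4) If

$$\|d^k\|\le t_k\quad\text{and}\quad\|F(y^k)\|\le\gamma\rho_k/R_k, \tag{7}$$

put $x^{k+1}:=y^k$, increase $k$ by one, and return to (S.1).

(S.5) Otherwise let $x^k(s):=P_X(x^k-s\nabla f(x^k))$, and find the largest $s_k\in\{1,\beta,\beta^2,\dots\}$ with

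$$f(x^k(s_k))\le f(x^k)+\eta\nabla f(x^k)^T(x^k(s_k)-x^k).$$

Put $x^{k+1}:=x^k(s_k)$, increase $k$ by one, and return to (S.1).

We call iteration $k$ *accepted* if (7) holds and *rejected* otherwise. Step (S.5) is the projected gradient safeguard also used in [14], and its line search is finite [5, Proposition 2.3.3]. If $B_{r_0}(a)\subseteq X$, convexity gives

$$B_{tr_0}(x+t(a-x))\subseteq X\qquad\forall x\in X,\ t\in(0,1]. \tag{8}$$

In particular $z^k\in\operatorname{int}X$, so the algorithm is well defined. The iterates are feasible and $\{\rho_k\}$ is nonincreasing. From now on we consider only runs that do not terminate at a solution.

For $\bar x\in X$, let

$$T(\bar x):=\operatorname{cl}\bigcup_{t>0}\frac{X-\bar x}{t},\qquad \Lambda(\bar x):=T(\bar x)\cap(-T(\bar x))$$

be the tangent cone and its lineality space. The sets $(X-\bar x)/t$ grow as $t\downarrow0$. Dini's theorem, applied to their distance functions on the unit vectors of $T(\bar x)$, gives

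$$\operatorname{dist}(\bar x+v,X)=o(\|v\|)\qquad\text{as }v\to0,\ v\in T(\bar x). \tag{9}$$

For $c\ge1$ and $t\in(0,1]$, we also use the compact convex set

$$Z_t(\bar x,c):=\{z:\ \|z-\bar x\|\le ct,\ B_{t/c}(z)\subseteq X\},$$

which grows with $c$.

**Definition 2.2.** The barrier $\varphi$ is *$\sigma$-regular at* $\bar x\in X$ if the following conditions hold for every $c\ge1$.

(a) Whenever $t_k\to0$ and $z^k\in Z_{t_k}(\bar x,c)$, the sequence $\{t_k^2\nabla^2\varphi(z^k)\}$ is bounded, and each of its accumulation points has kernel $\Lambda(\bar x)$.

(b) With the convention $\sup\emptyset=0$,

$$\omega(t):=\sup\{t\|E(z,\bar x)\|:\ z\in Z_t(\bar x,c)\}=O(\sigma(t))\qquad\text{as }t\downarrow0. \tag{10}$$

The constants in this definition may depend on $\bar x$ and $c$ in any way. If it holds with $\sigma(t)=t$, we call $\varphi$ *$t$-regular*. By (6), a $t$-regular barrier is $\sigma$-regular for every modulus.

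**Assumption 2.3.** There are $x^*\in X^*$ and $\delta,\kappa,L>0$ such that

(a) the error bound (2) holds;

(b) $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in B_\delta(x^*)\cap X$;

(c) $\varphi$ is $\sigma$-regular at every point of $X^*\cap B_\delta(x^*)$, where $\sigma$ is the modulus chosen in (S.0).

Section 3 shows that standard barriers are regular at all points of $X$. For them, (c) places no restriction on $F$.

After enlarging $L$, we may assume that $L\ge1$ and that $\|F'\|\le L$ on $B_\delta(x^*)\cap X$. For $x,y$ in this convex set we then have

$$\|F(y)-F(x)\|\le L\|y-x\|,\qquad \|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{11}$$

### 2.2. Local convergence of distance function

Only parts (a) and (b) of Assumption 2.3 are used in this subsection. Choose $\delta_1>0$ with

$$(1+2L^2)\delta_1\le\delta,\qquad L\delta_1\le1,\qquad L^2\kappa^2\delta_1\le1.$$

The first lemma describes a single iteration. Its treatment of (S.5) is a standard error bound argument, cf. [16].

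**Lemma 2.4.** *There is $q\in(0,1)$ such that, whenever $x^k\in B_{\delta_1}(x^*)$,*

(a) $t_k=R_k\rho_k\le\sqrt{\rho_k}$;

(b) $\|x^{k+1}-x^k\|\le t_k$ *if $k$ is accepted, and* $\|x^{k+1}-x^k\|\le2L\rho_k$ *if $k$ is rejected;*

(c) $\rho_{k+1}\le q\rho_k$.

**Proof.** (a) Step (S.3) and the monotonicity of $\{\rho_k\}$ show inductively that $R_k=1$ or $R_k^2\rho_k\le1$. Since $\rho_k\le L\delta_1\le1$, the inequality $R_k^2\rho_k\le1$ holds in both cases. This gives (a).

(b) This follows from the nonexpansiveness of $P_X$, the test (7), and the bound $\|\nabla f(x^k)\|\le2L\rho_k$.

(c) An accepted iteration gives $\rho_{k+1}\le\gamma\rho_k$. Consider a rejected one, and write $x=x^k$, $x(s)=x^k(s)$ and $\rho=\rho_k$.

For $s\in(0,1]$ we have $\|x(s)-x\|\le2L^2\delta_1$, so $x(s)\in B_\delta(x^*)\cap X$. On this set $\nabla f$ has a Lipschitz constant $L_f>0$. The projection inequality $\|x(s)-x\|^2\le-s\nabla f(x)^T(x(s)-x)$ therefore yields

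$$f(x(s))\le f(x)+(1-sL_f/2)\,\nabla f(x)^T(x(s)-x).$$

Hence $s_k\ge s_{\min}:=\min\{1,2\beta(1-\eta)/L_f\}$.

Let $\hat x$ be a solution nearest to $x$. Then $\hat x\in B_\delta(x^*)$ and $\|\hat x-x\|\le\kappa\rho$. By (11),

$$\nabla f(x)^T(\hat x-x)=2F(x)^TF'(x)(\hat x-x)\le-2\rho^2+L\kappa^2\rho^3\le-\rho^2.$$

The point $x(s_k)$ minimizes $\nabla f(x)^T(y-x)+\|y-x\|^2/(2s_k)$ over $y\in X$. Comparing with $y=x+\tau(\hat x-x)$, where $\tau:=\min\{1,s_{\min}/\kappa^2\}$, we find

$$\nabla f(x)^T(x(s_k)-x)\le-\tau\rho^2+\frac{\tau^2\kappa^2\rho^2}{2s_{\min}}\le-\frac\tau2\rho^2.$$

Thus $\rho_{k+1}^2\le(1-\eta\tau/2)\rho^2$, and we may take $q:=\max\{\gamma,\sqrt{1-\eta\tau/2}\}$. □

Put $c_1:=2L/(1-q)^2$, and fix $r>0$ such that

$$r+c_1\sqrt{Lr}\le\delta_1. \tag{12}$$

**Theorem 2.5.** *Let Assumption 2.3(a),(b) hold, and suppose that $x^\ell\in B_r(x^*)$ for some $\ell$. Then $\{x^k\}$ converges to a point $\bar x\in X^*\cap B_{\delta_1}(x^*)$, and $t_k\to0$. For all $k\ge\ell$,*

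$$x^k\in B_{\delta_1}(x^*),\qquad \operatorname{dist}(x^k,X^*)\le\kappa q^{k-\ell}\rho_\ell,\qquad \|x^k-\bar x\|\le c_1t_k. \tag{13}$$

**Proof.** Suppose that $x^k,\dots,x^{k+j}\in B_{\delta_1}(x^*)$. Since $R_{k+i}\le R_k+i$, Lemma 2.4 gives

$$t_{k+i}\le(R_k+i)q^i\rho_k\le(1+i)q^it_k,\qquad i=0,\dots,j. \tag{14}$$

Both step bounds in Lemma 2.4(b) are at most $2Lt_k$. Consequently,

$$\sum_{i=0}^j\|x^{k+i+1}-x^{k+i}\|\le2Lt_k\sum_{i=0}^\infty(1+i)q^i=c_1t_k. \tag{15}$$

Take $k=\ell$. Since $t_\ell\le\sqrt{Lr}$, inequalities (12) and (15) show by induction on $j$ that no later iterate leaves $B_{\delta_1}(x^*)$.

Therefore (14) and (15) hold for all $k\ge\ell$ and all $j$. The sequence has finite length, and its limit $\bar x$ satisfies $\|x^k-\bar x\|\le c_1t_k$. The remaining assertions follow from Lemma 2.4(a),(c) and (2). □

### 2.3. Local convergence of iterates

In this subsection all of Assumption 2.3 is in force, and $x^\ell\in B_r(x^*)$ for some $\ell$. We write $\bar x$ for the limit given by Theorem 2.5 and put $e_k:=\|x^k-\bar x\|$. The symbols $O$ and $o$ refer to $k\to\infty$ along this fixed sequence. Define

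$$A_k:=\begin{pmatrix}H_k\\W_k\end{pmatrix},\qquad \xi^k:=\begin{pmatrix}F(x^k)\\g^k\end{pmatrix}+A_k(\bar x-x^k),\qquad N:=\ker F'(\bar x)\cap\Lambda(\bar x).$$

With this notation,

$$\theta^k(d)=\|A_k(x^k+d-\bar x)+\xi^k\|^2+\mu_k\|d\|^2. \tag{16}$$

We first show that $\bar x$ nearly solves the augmented linear equations, and that $A_k$ is asymptotically singular exactly on $N$.

**Lemma 2.6.** (a) $\|\xi^k\|=O(\mu_kt_k)$.

(b) *There are $c_2>0$ and a sequence $\varepsilon_k\to0$ such that, for large $k$,*

$$\|A_kv\|\ge c_2\|v\|\quad\forall v\in N^\perp,\qquad \|A_kv\|\le\varepsilon_k\|v\|\quad\forall v\in N.$$

**Proof.** By (13), $\|z^k-\bar x\|\le(c_1+\|a-x^k\|)t_k$. Together with (8), this gives a constant $c$ such that $z^k\in Z_{t_k}(\bar x,c)$ for all $k\ge\ell$.

(a) By (11), the first block of $\xi^k$ has norm at most $Le_k^2/2=O(t_k^2)$. The second block equals $-t_k^2E(z^k,\bar x)$ and has norm at most $t_k\omega(t_k)$. The claim follows from (6) and (10).

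(b) By Definition 2.2(a), the sequence $\{A_k\}$ is bounded and each accumulation point $A$ has kernel $N$. If the first estimate failed for every $c_2$, passing to a subsequence would give such an $A$ and a unit vector in $N^\perp\cap\ker A$. If the norms of the restrictions $A_k|_N$ did not tend to zero, we would obtain such an $A$ and a vector in $N\setminus\ker A$. Both are impossible. □

The next lemma applies to every trial point, whether or not it is accepted.

**Lemma 2.7.** *As $k\to\infty$,*

(a) $\|d^k\|\le e_k+o(t_k)$ *and* $\|y^k-\bar x\|=O(t_k)$;

(b) $\|F(y^k)\|\le o(1)\,\|y^k-\bar x\|+O(\mu_kt_k)$.

**Proof.** (a) By (16),

$$\mu_k\|d^k\|^2\le\theta^k(d^k)\le\theta^k(\bar x-x^k)=\|\xi^k\|^2+\mu_ke_k^2.$$

Lemma 2.6(a) gives $\|d^k\|\le e_k+O(\sqrt{\mu_k}\,t_k)$, and $\mu_k\to0$. In view of (13), both $d^k$ and $v:=x^k+d^k-\bar x$ are $O(t_k)$. Finally, $\|y^k-\bar x\|\le\|v\|$ by nonexpansiveness.

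(b) Write $v=v_N+v_\perp$ with $v_N\in N$ and $v_\perp\in N^\perp$. The optimality condition for (16) is

$$A_k^T(A_kv+\xi^k)+\mu_kd^k=0.$$

Taking the inner product with $v_\perp$ and using Lemma 2.6(b), we get

$$\begin{aligned}\|A_kv_\perp\|^2&=-(A_kv_\perp)^T(A_kv_N+\xi^k)-\mu_kv_\perp^Td^k\\&\le\|A_kv_\perp\|\left(\varepsilon_k\|v_N\|+\|\xi^k\|+\mu_k\|d^k\|/c_2\right).\end{aligned}$$

It follows that

$$c_2\|v_\perp\|\le\|A_kv_\perp\|\le\varepsilon_k\|v_N\|+O(\mu_kt_k). \tag{17}$$

Let $w:=y^k-\bar x-v_N$. Since $v_N\in T(\bar x)$ and $\|v_N\|=O(t_k)$, relations (9) and (17) imply

$$\begin{aligned}\|w\|&\le\|P_X(\bar x+v)-P_X(\bar x+v_N)\|+\operatorname{dist}(\bar x+v_N,X)\\&\le\|v_\perp\|+o(1)\|v_N\|\\&\le o(1)\|v_N\|+O(\mu_kt_k).\end{aligned}$$

Insert $\|v_N\|\le\|y^k-\bar x\|+\|w\|$ and absorb the term $o(1)\|w\|$ on the left. This gives

$$\|w\|\le o(1)\|y^k-\bar x\|+O(\mu_kt_k).$$

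For large $k$ we have $y^k\in B_\delta(x^*)\cap X$. Since $F'(\bar x)v_N=0$, (11) yields

$$\|F(y^k)\|\le\|F'(\bar x)w\|+\tfrac L2\|y^k-\bar x\|^2\le L\|w\|+O(t_k^2).$$

As $t_k\le\mu_k$, statement (b) follows. □

The bound $e_k\le c_1t_k$ does not suffice for the test $\|d^k\|\le t_k$, because $c_1>1$. At rejected iterations, however, a sharper bound on $e_k$ is available.

**Lemma 2.8.** *The sequence $\{R_k\}$ is eventually constant, and only finitely many iterations are rejected.*

**Proof.** We claim that every rejected iteration $k\ge\ell$ satisfies

$$e_k\le qt_k+c_3\rho_k,\qquad c_3:=\frac{2L+1}{1-q}+c_1. \tag{18}$$

If no later iteration is accepted, Lemma 2.4 gives $e_k\le2L\rho_k/(1-q)$, which implies (18). Otherwise let $j=k+i$, with $i\ge1$, be the first accepted iteration after $k$. Lemma 2.4 gives

$$e_k\le\frac{2L\rho_k}{1-q}+t_j+e_{j+1}.$$

By (14) and $iq^i\le1/(1-q)$,

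$$t_j\le(R_k+i)q^i\rho_k\le qt_k+\frac{\rho_k}{1-q}.$$

Since $j$ is accepted, $R_{j+1}=R_j$. Hence (13) and (7) give

$$e_{j+1}\le c_1R_j\rho_{j+1}\le c_1\rho_j\le c_1\rho_k.$$

These three estimates prove (18).

Suppose now that $R_k\to\infty$. Then $\|d^k\|>t_k$ for infinitely many $k$, and these iterations are rejected. For such $k$, Lemma 2.7(a) and (18) imply

$$1<\frac{\|d^k\|}{t_k}\le q+\frac{c_3}{R_k}+o(1).$$

The right-hand side tends to $q<1$, a contradiction. The nondecreasing integer sequence $\{R_k\}$ is therefore eventually equal to some $R$.

For large $k$ we have $(R+1)^2\rho_k\le1$. Since (S.3) no longer increases $R_k$, it follows that $\|d^k\|\le t_k$. Moreover, Lemma 2.7 gives $\|F(y^k)\|=o(t_k)=o(\rho_k)$. Thus (7) holds for all large $k$. □

We can now prove the main result of this section.

**Theorem 2.9.** *Let Assumption 2.3 hold, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1 with some iterate in $B_r(x^*)$, where $r$ satisfies (12). Then $\{x^k\}$ converges to a solution $\bar x$ of (1). For all sufficiently large $k$, iteration $k$ uses one linear system and one projection, and*

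$$\|x^{k+1}-\bar x\|\le C\,\sigma(\|x^k-\bar x\|)\,\|x^k-\bar x\| \tag{19}$$

*with a constant $C$ independent of $k$. The sequences $\{\operatorname{dist}(x^k,X^*)\}$ and $\{\|F(x^k)\|\}$ satisfy estimates of the same form. If $\sigma(t)=t$, all three sequences converge Q-quadratically.*

**Proof.** By Lemma 2.8, $x^{k+1}=y^k$ and $t_k=R\rho_k$ for large $k$. From (13) and Lemma 2.7(b),

$$e_{k+1}\le c_1R\,\|F(y^k)\|\le o(1)\,e_{k+1}+O(\mu_kt_k).$$

Hence $e_{k+1}=O(\sigma(t_k)t_k)$. Furthermore, (11) and (13) give

$$\operatorname{dist}(x^k,X^*)\le e_k\le c_1t_k=c_1R\rho_k\le c_1RL\operatorname{dist}(x^k,X^*).$$

So $e_k$, $t_k$, $\rho_k$ and $\operatorname{dist}(x^k,X^*)$ agree up to bounded factors. All the stated estimates now follow from (6). □

### 2.4. Global convergence

Algorithm 2.1 needs no modification for remote starting points. We use the following fact [5, Proposition 2.3.3]: for a continuously differentiable function on a closed convex set, every accumulation point of the projected gradient method with the stepsize rule in (S.5) is stationary.

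**Theorem 2.10.** *For any $x^0\in X$, every accumulation point of an infinite sequence generated by Algorithm 2.1 is stationary for the problem of minimizing $f$ over $X$. If some accumulation point $x^*$ is a solution at which Assumption 2.3 holds, then the conclusions of Theorem 2.9 hold with $\bar x=x^*$.*

**Proof.** If infinitely many iterations are accepted, then (7) and the monotonicity of $\{\rho_k\}$ give $\rho_k\to0$. Every accumulation point is then a global minimizer of $f$. Otherwise the algorithm eventually coincides with the projected gradient method, and the cited fact applies.

Under the additional hypothesis, some iterate lies in $B_r(x^*)$. Theorem 2.9 applies, and the limit must equal the accumulation point $x^*$. □

## 3. Regular barriers

It remains to verify Definition 2.2, a task that does not involve $F$. Section 3.1 treats intersections and smooth inequalities, and Section 3.2 treats self-concordant barriers. The resulting rates are collected in Section 3.3.

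### 3.1. Intersections and smooth inequalities

The first lemma allows us to examine one constraint at a time.

**Lemma 3.1.** *Let $X=X_1\cap\dots\cap X_s$, where the closed convex sets $X_i$ have a common interior point. If, for every $i$, $\varphi_i$ is a barrier for $X_i$ that is $\sigma$-regular at $\bar x\in X$, then the barrier $\varphi:=\sum_i\varphi_i$ for $X$ is $\sigma$-regular at $\bar x$.*

**Proof.** The set $Z_t(\bar x,c)$ for $X$ is contained in the corresponding set for each $X_i$. Since (3) is linear in $\varphi$, this gives condition (b) and the boundedness in condition (a).

Every accumulation point in (a) is a sum of positive semidefinite matrices whose kernels are the lineality spaces $\Lambda_i(\bar x)$ belonging to the sets $X_i$. Its kernel is therefore $\bigcap_i\Lambda_i(\bar x)$. For convex sets with a common interior point, the tangent cone of the intersection is the intersection of the tangent cones. Hence this kernel equals $\Lambda(\bar x)$. □

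**Lemma 3.2.** *Let $X=\{x:\psi(x)\le0\}$, where $\psi:\mathbb R^n\to\mathbb R$ is convex and $C^2$ with $\psi(a)<0$. Then $\varphi:=-\log(-\psi)$ is $t$-regular at every $\bar x\in X$.*

**Proof.** If $\psi(\bar x)<0$, then $\varphi$ is $C^2$ near $\bar x$ and $\Lambda(\bar x)=\mathbb R^n$, so both conditions are immediate.

Let $\psi(\bar x)=0$. Then $\nabla\psi(\bar x)\ne0$ and $\Lambda(\bar x)=\nabla\psi(\bar x)^\perp$. For $z\in Z_t(\bar x,c)$, convexity and the inclusion $B_{t/c}(z)\subseteq X$ give $\psi(z)+(t/c)\|\nabla\psi(z)\|\le0$. Also $|\psi(z)|=O(t)$. For small $t$, the ratio $t/|\psi(z)|$ therefore stays in a compact subset of $(0,\infty)$. Condition (a) follows from

$$t^2\nabla^2\varphi(z)=\frac{t^2}{\psi(z)^2}\nabla\psi(z)\nabla\psi(z)^T-\frac{t^2}{\psi(z)}\nabla^2\psi(z),$$

because the last term is $O(t)$. Moreover,

$$E(z,\bar x)=\frac{\nabla\psi(z)^T(z-\bar x)-\psi(z)}{\psi(z)^2}\,\nabla\psi(z)-\frac{\nabla^2\psi(z)(z-\bar x)}{\psi(z)}.$$

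The first numerator is $O(t^2)$ by Taylor's formula, and the second is $O(t)$. Hence $E(z,\bar x)=O(1)$ and $\omega(t)=O(t)$. □

### 3.2. Self-concordant barriers

Write $\|h\|_z:=(h^T\nabla^2\varphi(z)h)^{1/2}$. A convex $C^3$ function $\varphi$ on $\operatorname{int}X$ is a *self-concordant barrier* with parameter $\nu\ge1$ if it tends to $+\infty$ at the boundary of $X$ and satisfies

$$|D^3\varphi(z)[h,h,h]|\le2\|h\|_z^3,\qquad |\nabla\varphi(z)^Th|\le\sqrt\nu\,\|h\|_z.$$

The Hessian may be singular, so $X$ may contain lines. We use two classical properties [18, Theorem 2.1.1 and Proposition 2.3.2]. For $z\in\operatorname{int}X$,

$$\|h\|_z<1\ \Longrightarrow\ z+h\in X,\qquad\qquad z\pm h\in X\ \Longrightarrow\ \|h\|_z\le1+3\nu. \tag{20}$$

The second property and the definition imply

$$t^2\|\nabla^2\varphi(z)\|\le c^2(1+3\nu)^2,\qquad t\|\nabla\varphi(z)\|\le c\sqrt\nu\,(1+3\nu)\qquad\forall z\in Z_t(\bar x,c). \tag{21}$$

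**Lemma 3.3.** *Every self-concordant barrier satisfies Definition 2.2(a) at every $\bar x\in X$.*

**Proof.** Boundedness follows from (21). Put

$$W_k:=t_k^2\nabla^2\varphi(z^k),\qquad u^k:=\frac{z^k-\bar x}{t_k},\qquad Y_k:=\frac{X-\bar x}{t_k}\subseteq T(\bar x).$$

Then $\|t_kh\|_{z^k}^2=h^TW_kh$. Let $W$ be an accumulation point of $\{W_k\}$, and pass to a subsequence along which $W_k\to W$ and $u^k\to u$. Since $B_{1/c}(u^k)\subseteq Y_k$, we have $u\in\operatorname{int}T(\bar x)$.

Suppose that $Wv=0$, and fix $s>0$. For large $k$ we have $s^2v^TW_kv<1$, so (20) gives $u^k\pm sv\in Y_k$. Hence $u\pm sv\in T(\bar x)$. Dividing by $s$ and letting $s\to\infty$ shows that $v\in\Lambda(\bar x)$.

Conversely, let $v\in\Lambda(\bar x)$ and $s>0$. The points $u\pm sv$ lie in $\operatorname{int}T(\bar x)$, which is also the interior of the convex cone $\bigcup_{t>0}(X-\bar x)/t$. Each of the two points is thus interior to a simplex whose vertices lie in that cone. For large $k$, all these vertices belong to $Y_k$, and therefore $u^k\pm sv\in Y_k$. By (20), $s^2v^TW_kv\le(1+3\nu)^2$. Letting first $k\to\infty$ and then $s\to\infty$ gives $v^TWv=0$. Since $W$ is positive semidefinite, $Wv=0$. □

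Condition (b) needs more information about the barrier. It suffices to check it for large $c$. By the argument for (8), for any $a'\in\operatorname{int}X$ and all sufficiently large $c$,

$$\bar x+t(a'-\bar x)\in Z_t(\bar x,c)\qquad\forall t\in(0,1]. \tag{22}$$

**Lemma 3.4.** *Let $\varphi$ be a self-concordant barrier, and suppose that $p:=\exp(-\varphi)$ has a $C^\infty$ extension to a neighbourhood of $\bar x\in X$. Then $\varphi$ is $t$-regular at $\bar x$.*

**Proof.** By (21) and (22), the derivative of $t\mapsto\varphi(\bar x+t(a-\bar x))$ is bounded in absolute value by $M/t$ for some $M$. Hence $p(\bar x+t(a-\bar x))\ge p(a)t^M$, so the Taylor series of $p$ at $\bar x$ is not zero. Let $p_j$ be its first nonzero homogeneous term, of degree $j\ge0$.

Choose $a'\in\operatorname{int}X$ with $p_j(a'-\bar x)\ne0$, and let $c$ be so large that (22) holds. Since $p>0$ on $\operatorname{int}X$, the value $p(\bar x+t(a'-\bar x))$ is at least a positive multiple of $t^j$ for small $t$. The set $Z_t(\bar x,c)$ is convex and has diameter at most $2ct$. By (21), the oscillation of $\varphi$ on it is bounded independently of $t$. Consequently there is $c_4>0$ such that, for small $t$,

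$$p(z)\ge c_4t^j\qquad\forall z\in Z_t(\bar x,c). \tag{23}$$

Define $\pi(z):=\nabla p(z)^T(z-\bar x)-jp(z)$. By Euler's identity for $p_j$, the Taylor terms of $\pi$ at $\bar x$ vanish up to degree $j$. Thus $\pi=O(t^{j+1})$ and $\nabla\pi=O(t^j)$ on $Z_t(\bar x,c)$. Differentiating the identity

$$\nabla\varphi(z)^T(z-\bar x)=-j-\pi(z)/p(z)$$

with respect to $z$ gives

$$E(z,\bar x)=-\frac{\nabla\pi(z)+\pi(z)\nabla\varphi(z)}{p(z)}.$$

By (21) and (23), this is $O(1)$ on $Z_t(\bar x,c)$. Hence $\omega(t)=O(t)$, and Lemma 3.3 supplies condition (a). □

For the next result we recall three facts about an o-minimal structure on the real field [9].

- Sets described by first-order formulas in definable data are definable. In particular, closures and derivatives are definable.
- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,1]$ is $C^1$ and monotone on some interval $(0,t_0)$.

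The reduction to a single curve in the following proof is in the spirit of [6].

**Lemma 3.5.** *Let $\varphi$ be a self-concordant barrier.*

(a) *If $\nabla\varphi$ is definable in an o-minimal structure, then $\varphi$ is $\sigma_{\log}$-regular at every point of $X$.*

(b) *If $\nabla\varphi$ is semialgebraic, there is $\alpha\in(0,1]$, depending only on $\varphi$, such that $\varphi$ is $\sigma$-regular with $\sigma(t)=t^\alpha$ at every point of $X$.*

**Proof.** By Lemma 3.3, only (10) has to be checked.

(a) We first show that every bounded definable function $\zeta:(0,1]\to\mathbb R$ satisfies

$$t\zeta'(t)=o\big(1/\log(1/t)\big)\qquad\text{as }t\downarrow0. \tag{24}$$

Near zero, both $\zeta(t)$ and $t|\zeta'(t)|$ are monotone. The function $\chi(s):=e^{-s}|\zeta'(e^{-s})|$ is therefore monotone for large $s$. It is integrable at infinity because $\zeta$ is bounded and monotone near zero. Hence $\chi$ is eventually nonincreasing, and

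$$s\chi(s)\le2\int_{s/2}^s\chi(s')\,ds'\to0.$$

This is (24).

Now fix $\bar x\in X$, and take $c$ so large that the compact sets $Z_t(\bar x,c)$ are nonempty for all $t\in(0,1]$. The set $X$ is definable, being the closure of the domain of $\nabla\varphi$. There is thus a definable curve $z(t)\in Z_t(\bar x,c)$ attaining the supremum in (10). The curves

$$u(t):=\frac{z(t)-\bar x}{t},\qquad G(t):=t\nabla\varphi(z(t))$$

are definable. The first is bounded by $c$, and the second is bounded by (21). For small $t$ we have $z'=u+tu'$, and differentiation of $G$ gives

$$tE(z(t),\bar x)=tG'(t)-\big[t^2\nabla^2\varphi(z(t))\big]\,tu'(t).$$

Apply (24) to the components of $G$ and $u$, and use (21). The result is $\omega(t)=o(1/\log(1/t))$.

(b) The quantity $\omega$ is a semialgebraic function of $(t,\bar x,c)$. Its graph is described by sign conditions on finitely many polynomials in $(t,\bar x,c,w)$. Let $D\ge1$ bound the sum of their degrees.

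Fix $(\bar x,c)$, and let $Q(t,w)$ be the product of those polynomials that do not then vanish identically in $(t,w)$. We have $Q(t,\omega(t))=0$ for $t\in(0,1)$. Otherwise all the signs would be constant near a point of the graph, and the graph would contain an open subset of the plane.

After dividing $Q$ by a power of $t$, we may assume that $Q(0,\cdot)$ is a nonzero polynomial. Its degree is at most $D$, so $|Q(0,w)|\ge c_5|w|^D$ for some $c_5>0$ and all small $w$. Since $\omega(t)\to0$ by part (a),

$$c_5\,\omega(t)^D\le|Q(0,\omega(t))-Q(t,\omega(t))|=O(t).$$

Thus $\alpha:=1/D$ has the required property. □

### 3.3. Convergence rates

Let $X=X_1\cap\dots\cap X_s$, $a\in\operatorname{int}X$ and $\varphi=\sum_i\varphi_i$. We distinguish four types of constraints.

- **Type I:** $X_i=\{x:\psi_i(x)\le0\}$ and $\varphi_i=-\log(-\psi_i)$, where $\psi_i:\mathbb R^n\to\mathbb R$ is convex and $C^2$ with $\psi_i(a)<0$.
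- **Type II:** $\varphi_i$ is a self-concordant barrier for $X_i$, and $\exp(-\varphi_i)$ extends to a $C^\infty$ function on $\mathbb R^n$.
- **Type III:** $\varphi_i$ is a self-concordant barrier for $X_i$ with semialgebraic gradient.
- **Type IV:** $\varphi_i$ is a self-concordant barrier for $X_i$ whose gradient is definable in an o-minimal structure.

If $K$ is the closed hyperbolicity cone of a polynomial $p$ that is positive on $\operatorname{int}K$, then $-\log p$ is a self-concordant barrier for $K$ [13]. Affine substitution preserves self-concordance [18]. Type II therefore contains every constraint $Bx+b\in K$ with $Ba+b\in\operatorname{int}K$. In particular, it contains strictly feasible linear, second-order cone and semidefinite constraints.

The standard barriers of the power and exponential cones [7] are of Type IV, because the real exponential field is o-minimal [20]. For power cones with rational exponents they are also of Type III.

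**Theorem 3.6.** *Suppose that the constrained error bound (2) holds at $x^*\in X^*$ and that $F'$ is Lipschitz on $B_\delta(x^*)\cap X$. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1 that starts sufficiently near $x^*$ or has $x^*$ as an accumulation point. In each case below, $\{x^k\}$ converges to a solution $\bar x$, and all but finitely many iterations use one linear system and one projection.*

(a) *If all constraints are of Types I and II and $\sigma(t)=t$, then*

$$\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2).$$

(b) *If all constraints are of Types I–III, there is $\alpha\in(0,1]$, depending only on the barriers, such that the choice $\sigma(t)=t^\alpha$ gives*

$$\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{1+\alpha}).$$

(c) *If all constraints are of Types I–IV and $\sigma=\sigma_{\log}$, then*

$$\|x^{k+1}-\bar x\|=O\!\left(\frac{\|x^k-\bar x\|}{\log(1/\|x^k-\bar x\|)}\right).$$

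*In each case $\operatorname{dist}(x^k,X^*)$ and $\|F(x^k)\|$ tend to zero at the same Q-rate.*

**Proof.** In case (b), take the smallest of the exponents supplied by Lemma 3.5(b), or $\alpha=1$ if no constraint of Type III occurs. Since $t\le t^\alpha=O(\sigma_{\log}(t))$, Lemmas 3.2, 3.4 and 3.5 show in all three cases that each $\varphi_i$ is $\sigma$-regular at every point of $X_i$. Lemma 3.1 then gives Assumption 2.3(c). The assertions follow from Theorems 2.9 and 2.10. □

## 4. An example

Let $X$ be the cone of positive semidefinite matrices in the space of symmetric $3\times3$ matrices, equipped with the Frobenius norm. Put

$$F(x):=(x_{22}+x_{33},\ x_{12},\ x_{13}),\qquad x^*:=\operatorname{diag}(1,0,0).$$

The solution set is the ray $\{\operatorname{diag}(\lambda,0,0):\lambda\ge0\}$, which lies in the boundary of $X$.

For $x\in X$, the lower right $2\times2$ block is positive semidefinite, so its norm is at most its trace. Therefore $\operatorname{dist}(x,X^*)\le\sqrt2\,\|F(x)\|$ on $X$, and (2) holds. The error bound fails on every ball around $x^*$, because $\operatorname{diag}(1,s,-s)$ is an infeasible zero of $F$ for $s\ne0$.

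For $s>0$ and any damping parameter $\mu>0$, one step of the projected method of [14] maps

$$\operatorname{diag}(1,s,0)\quad\text{to}\quad\operatorname{diag}\Big(1,\ \frac{1+\mu}{2+\mu}\,s,\ 0\Big).$$

Each step retains more than half of the distance to $X^*$, however the damping is chosen.

Now apply Algorithm 2.1 with $a=I$, $\varphi=-\log\det$ and $\sigma(t)=t$. With $V_k:=t_k(z^k)^{-1}$, the additional residual in $\theta^k$ is

$$g^k+W_kd=V_k(x^k+d)V_k.$$

Let $x^k=\operatorname{diag}(1,s,0)$ and $t:=t_k=R_ks\le1$. Then $x^k+d^k=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, where $\lambda_1=1/(1+t^3)$ and

$$\begin{pmatrix}1+w^2+t&1\\1&2+t\end{pmatrix}\begin{pmatrix}\lambda_2\\\lambda_3\end{pmatrix}=\begin{pmatrix}ts\\0\end{pmatrix},\qquad w:=\Big(\frac{t}{s+t-st}\Big)^2\ge\frac14.$$

The eigenvalues of this matrix are at least $1/16$, so $\operatorname{dist}(y^k,X^*)\le16R_ks^2$. By Theorem 3.6(a), the method terminates or converges Q-quadratically from every feasible starting point sufficiently near $x^*$.

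## 5. Final remarks

Adding one barrier term to the projected Levenberg–Marquardt model gives fast local convergence under the constrained error bound, with one linear system per iteration. The rate is Q-quadratic for strictly feasible smooth and hyperbolic convex constraints, and Q-superlinear for definable self-concordant barriers.

The results have two limitations. First, the method needs an interior point and the first two derivatives of a regular barrier, in addition to the projection. Sets without such a barrier are not covered. Second, although the radius $r$ and the linear rate in Theorem 2.5 are uniform, the constant in (19) and the number of rejected iterations may depend on the generated sequence. We have not bounded that number uniformly over starting points, and we have not tested the method numerically.
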